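# Limits of threat selection under mesh warps: ridge encodings and relaxation size

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far beyond rotation and translation can the signed-ridge surrogate of Bounja and Sakat be minimized efficiently? We answer this for piecewise-affine warps of at most one pixel, driven by a fixed $w\times L$ mesh of $q=wL$ controls, with $w\le L$. For an image with $N$ pixels and normalized accuracy $\varepsilon$, the governing quantity is
$$M=\min\{N^{q},\ \varepsilon^{-w}\}.$$
A worst-case warp can be selected to this accuracy in $O_q(NM^2)$ operations, and the warped images have a linear relaxation of size $O_q(N+M^2)$. Conversely, once $q$ exceeds an absolute constant, every semidefinite relaxation that is accurate for all affine classifiers has size $\Omega_q(M^c)$, with $c>0$ absolute. This bound is unconditional. It holds for binary stripes, and every 8-bit colour image on the grid is within one level of an image for which it holds. Under the Exponential Time Hypothesis (ETH), selection takes time $M^{\Omega(1)}$ at inverse-polynomial accuracies whenever $M$ is a sufficiently large power of $N$. Exact selection therefore gains only a constant factor in the exponent over enumeration, even on one row of controls. Chains of ridges with slopes of modulus at most $1$ can be minimized in polynomial time, whereas under ETH one slope slightly above $1$ rules this out.

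## 1. Introduction

Bounja and Sakat [1] show that bilinear resampling, projected onto a margin gradient, has a first-order response of the form
$$F(U)=\ell^\top U+\sum_i c_i|v_i^\top U|.$$
Their Proposition 11 gives a minimizer of $F$ margin regret $O(s^2)$ at scale $s$, for any number of parameters and a locally smooth classifier. Their Proposition 10 computes such a minimizer only for one rotation and two translations. In that case each ridge involves two parameters, the interactions form a path, and all slopes have modulus below one.

Control-point warps appear to be the most favourable extension. A pixel depends on at most three neighbouring controls, the interaction graph is planar, and one row of controls again gives a path. For horizontal displacements of at most one pixel and an affine classifier, the surrogate also has no remainder. Any difficulty thus comes from the sampler.

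Two elementary methods apply to a $w\times L$ mesh. One enumerates the vertices of the ridge arrangement. The other discretizes the controls and sweeps across the mesh. The cheaper of them has cost polynomial in $N$ and
$$M=\min\{N^{wL},\ \varepsilon^{-w}\}.\tag{1}$$
We prove that, for every fixed mesh with enough controls, the dependence on $M$ is optimal up to an absolute constant in the exponent. Theorem 7 establishes this unconditionally for the size of classifier-independent semidefinite relaxations. Theorem 8 establishes it for running time under ETH, when $\varepsilon$ is a fixed inverse power of $N$ and $M$ is a large enough power of $N$.

We also locate the boundary of the argument in [1]. It extends to chains of any length with slopes of modulus at most one (Proposition 3). Under ETH, no polynomial-time method tolerates a single slope in $(1,1+\eta]$, for any fixed $\eta>0$ (Corollary 9). All lower bounds concern worst-case classifiers.

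## 2. Relation to prior work

*Geometric robustness.* Convex relaxations of transformed images are constructed in [2, 3], and for displacement fields in [4]. These works supply certificates. We bound from below the size of any relaxation that reaches a prescribed accuracy.

*Signed ridges and zonotopes.* The closest hardness result is due to Froese, Grillo, Hertrich and Stargalla [5]. They reduce from Multicolored Clique to show that, under ETH, positivity of two-layer ReLU networks and zonotope containment need an exponent linear in the dimension. They do not restrict which variables interact. Like them, we tabulate constraints by piecewise-linear spikes. Here the sampler prescribes the ridge directions, and Corollary 9 obtains their bound when the interaction graph is a single cycle.

*Sparse optimization.* Bienstock and Muñoz [6] give linear approximations of size exponential in treewidth times $\log(1/\varepsilon)$. Our second upper bound follows their discretization principle. Faenza, Muñoz and Pokutta [7] prove the existence of $0/1$ sets whose semidefinite descriptions are exponential in treewidth. Del Pia and Khajavirad [8] minimize quadratics on forests through concave value functions, and prove strong NP-hardness for quartics on a path. The bounds below determine the joint dependence on width, length, resolution and accuracy for one explicit family.

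*Tools.* Coding by primes is the classical device behind Subset Product. Kipouridis and Tsichlas [9] use it for a tight ETH bound on selecting $k$ of $n$ numbers, each with $O(\log n(\log k+\log\log n))$ bits. Our numbers must be pixel coordinates, so they must have polynomial magnitude. We achieve this by coding blocks of variables, spread evenly as in two-phase routing [10]. We also use summed-area tables [11]. The semidefinite bound rests on the theorem of Lee, Raghavendra and Steurer [12] and follows their application of it to constraint satisfaction. The new step is the encoding in Section 4.

## 3. Projected response of a mesh warp

Triangulate $\mathbb Z^2$ with edge directions $(1,0)$, $(0,1)$ and $(1,1)$. The controls are $Q=\{1,\dots,L\}\times\{1,\dots,w\}$, where $w\le L$ and $q=wL$. For a spacing $n$ divisible by $6$, the pixel grid is
$$\Omega=\{0,\dots,n(L+1)\}\times\{0,\dots,n(w+1)\},\qquad n^2\le N=|\Omega|=O_q(n^2).$$
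The mesh is fixed while $n$ and $\varepsilon$ vary. A subscript $q$ marks a constant that depends on the mesh.

For $U\in\mathcal U=[-1,1]^Q$, put $U_v=0$ outside $Q$. Let $h_p(U)$ be the piecewise-affine interpolant of $U$ at $p/n$. It vanishes on the boundary of $\Omega$, so padding plays no role.

An image $x$ has one or three channels with values in $[0,1]$. The warp $T_{sU}$ samples it bilinearly at $p+sh_p(U)e_x$. Write $h^\pm=\max\{\pm h,0\}$. For $0<s\le1$ we have exactly
$$T_{sU}(x)-x=sD_x(U),\qquad D_x(U)_p=h_p^+\,(x_{p+e_x}-x_p)+h_p^-\,(x_{p-e_x}-x_p).\tag{2}$$
For a margin gradient $g$, the surrogate of [1] is $F(U)=g^\top D_x(U)$. If the margin $m$ is affine, then $m(T_{sU}(x))=m(x)+sF(U)$.

We consider two tasks for $0\le\varepsilon\le1$, with $M=N^q$ when $\varepsilon=0$.

- An **$\varepsilon$-selection** is a point $U\in\mathcal U$ with $F(U)\le\min_{\mathcal U}F+\varepsilon\|g\|_1$.
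- An **$\varepsilon$-relaxation** is a convex set $\mathcal R$ that contains $\mathcal K_x=\operatorname{conv}D_x(\mathcal U)$ and lies within sup-norm distance $\varepsilon$ of it.

Minimizing $g^\top z$ over $\mathcal R$ bounds $\min F$ from below, with loss at most $\varepsilon\|g\|_1$, for every $g$. The *semidefinite size* of $\mathcal R$ is the least $r\ge1$ such that $\mathcal R$ is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. Linear programs correspond to diagonal matrices.

Call an 8-bit image *ridge-separating* if each interior pixel has a channel vector $\gamma_p$ satisfying
$$\gamma_p^\top(x_{p+e_x}-x_p)=\gamma_p^\top(x_{p-e_x}-x_p)=1,\qquad\|\gamma_p\|_1\le2^{18}.$$
By (2), this gives $\gamma_p^\top D_x(U)_p=|h_p(U)|$.

**Lemma 1 (Ridge-separating images).** *The stripe image $x_p=p_1\bmod2$ is ridge-separating. Every 8-bit colour image on $\Omega$ differs from a ridge-separating image by at most one level in each channel.*

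*Proof.* For stripes take $\gamma_p=(-1)^{p_1}$.

For a colour image, process each row from left to right. Replace each colour by a vertex of a unit lattice cube in $[0,255]^3$ that has the original colour as a vertex. Make the second colour differ from the first. Choose each later colour off the line through its two predecessors, which is possible because a line contains at most two vertices of a cube.

At each interior pixel the two differences are now linearly independent. In $[0,1]$ units, one of their $2\times2$ minors has modulus at least $255^{-2}$. Cramer's rule gives $\|\gamma_p\|_1\le4\cdot255^2<2^{18}$. ∎

**Proposition 2 (Enumeration and discretization).** *For every image and gradient, an $\varepsilon$-selection can be computed in $O_q(NM^2)$ arithmetic operations. Every image has a linear $\varepsilon$-relaxation with $O_q(N+M^2)$ inequalities.*

*Proof.* The map $D_x$ is affine on each cell cut out of $\mathcal U$ by the hyperplanes $h_p=0$. These cells have $O_q(N^q)$ vertices in total, and their images have convex hull $\mathcal K_x$. This proves both claims when $M=N^q$.

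Otherwise, choose $\lceil1/\varepsilon\rceil$ values such that every point of $[-1,1]$ is within $\varepsilon$ of one of them. Rounding the controls to these values changes each entry of $D_x$ by at most $\varepsilon$.

Form a layered graph with a source, a sink, and one layer for each column of controls. The nodes of a layer are the at most $(2/\varepsilon)^w$ rounded settings of that column. Each pixel depends on at most two consecutive columns, so $D_x$ is a sum of vectors attached to the arcs of a source–sink path. A shortest-path computation gives the selection. The unit-flow polytope has $O_q(\varepsilon^{-2w})$ inequalities and maps onto the hull of the rounded responses. Adding a cube of radius $\varepsilon$ gives the relaxation. ∎

The method of [1] avoids both costs. Its concavity argument can be iterated.

**Proposition 3 (Chains with slopes at most one).** *Let the parameters form disjoint chains attached to a root $U_0$, and let $\pi(v)$ be the predecessor of $v$. Suppose*
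$$F(U)=\ell^\top U+c_0|U_0|+\sum_{v\ne0}\sum_i c_{vi}\,|a_{vi}U_{\pi(v)}+U_v|\tag{3}$$
*has rational coefficients and all $|a_{vi}|\le1$. Then $F$ can be minimized exactly over the cube in polynomial time, with the number of parameters part of the input.*

*Proof.* Consider one chain. Let $E_j(z,u)=\ell_ju+\sum_ic_{ji}|a_{ji}z+u|$, where we always include the slope $0$. Let $V_j(u)$ be the least total cost after position $j$, given $U_j=u$. Then
$$V_{j-1}(z)=\min_{|u|\le1}\{E_j(z,u)+V_j(u)\}.$$
We show by backward induction that, on each of $[-1,0]$ and $[0,1]$, $V_j$ is a minimum of affine functions with intercepts in one finite set $I_j$. At the end of the chain, $V_j=0$.

For fixed $z$, the minimand is concave between consecutive points of $\{-1,1\}\cup\{-a_{ji}z\}_i$. This set contains $0$ and lies in $[-1,1]$, so it contains a minimizer. For $u=\pm1$ the minimand is affine in $z$ on $[-1,1]$, because $|a_{ji}|\le1$. This adds at most two intercepts. For $u=-a_{ji}z$, the term $E_j$ is linear on each half-interval, and $V_j(-a_{ji}z)$ retains intercepts in $I_j$. Hence the claim holds with $|I_{j-1}|\le|I_j|+2$.

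On each half-interval only one affine function per intercept needs to be stored. Each step multiplies stored slopes by input slopes and performs additions, so bit lengths remain polynomial. Finally, the total cost is concave in $U_0$ on each half-interval. Choose the best $U_0\in\{-1,0,1\}$ and follow the minimizing candidates along each chain. ∎

The rotation–translation surrogate has two chains of length one. We next show what becomes possible outside this class.

## 4. Explicit ridge encodings

A *ridge margin* is a function $G(U)=G(0)+\sum_pc_p|h_p(U)|$, and its *mass* is $\sum_p|c_p|$. On a ridge-separating image, the choice $g_p=c_p\gamma_p$ gives
$$G(U)=G(0)+g^\top D_x(U),\qquad\|g\|_1\le2^{18}\operatorname{mass}(G).\tag{4}$$

For a mesh triangle $\{a,b,o\}$ and nonnegative integers with $i+j+l=n$, the pixel $p=ia+jb+lo$ satisfies
$$nh_p(U)=iU_a+jU_b+lU_o.\tag{5}$$
Thus $|U_a|$, $|U_a+U_b|$ and $|U_a+U_b+U_o|$ are ridge margins of mass at most $3$. The other pixels of the triangle can store a table.

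**Lemma 4 (A table in one triangle).** *Let $\{a,b,o\}$ be a triangle with $a,b\in Q$, and let $H,\Lambda$ be positive integers with $n\ge4H^3$. Let $S\subset(0,1)$ be a nonempty set of rationals with denominators at most $H$, and let $\varphi:S\to\{0,1\}$. There is a ridge margin $W$ of mass $O(H^2(\Lambda+H^2))$ such that, for all real $U$,*
$$W(U)\ge\min_{z\in S}\{\varphi(z)|U_a|+\Lambda|zU_a+U_b|\},\tag{6}$$
$$W(U)=\varphi(z)|U_a|\quad\text{if }z\in S,\ U_b=-zU_a,\ U_o=0.\tag{7}$$
*If $o\notin Q$, then $W$ is a linear combination of $|U_a|$ and $O(H^2)$ ridges $|\rho U_a+U_b|$ with $0<\rho<1$.*

*Proof.* Define
$$\psi(t)=(\Lambda+2H^2)\operatorname{dist}(t,S)+\sum_{z\in S}\varphi(z)\,(1-2H^2|t-z|)^+ .$$
Distinct points of $S$ are at least $H^{-2}$ apart, so $\psi=\varphi$ on $S$. If $z\in S$ is nearest to $t$, then $\psi(t)\ge\varphi(z)+\Lambda|t-z|$.

Each breakpoint of $\psi$ is a point of $S$, a midpoint of consecutive points, or a point $z\pm1/(2H^2)$. There are $O(H^2)$ of them, all in $(0,1)$ and with denominators at most $2H^3$. The slopes at $\pm\infty$ are opposite. Therefore
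$$\psi(t)=\alpha_0+\sum_\rho\alpha_\rho|t-\rho|,$$
where $\alpha_\rho$ is half the slope jump at $\rho$, and $|\alpha_0|+\sum|\alpha_\rho|=O(H^2(\Lambda+H^2))$.

The function $\Psi=\alpha_0|U_a|+\sum_\rho\alpha_\rho|\rho U_a+U_b|$ equals $|U_a|\psi(-U_b/U_a)$ when $U_a\ne0$. It therefore satisfies (6) and (7), by continuity also when $U_a=0$.

Write each $\rho$ as $i/j$ with $n/2\le i+j\le n$, and put $l=n-i-j$. Then $n/j\le4$ and $l/j\le2$. By (5), the term $(n/j)|h_p|$ differs from $|\rho U_a+U_b|$ by at most $2|U_o|$. Make these substitutions in $\Psi$ and add $2\sum_\rho|\alpha_\rho||U_o|$. The result $W$ has the stated mass, is at least $\Psi$, and equals $\Psi$ when $U_o=0$. ∎

*Constraint systems.* Let $X_1,\dots,X_k$ be sets of at most $\Delta$ Boolean variables each, with union $X$. Tables $\varphi_i:\{0,1\}^{X_i}\to\{0,1\}$ are *satisfiable* if they all vanish at some $\xi\in\{0,1\}^X$. Restrictions of assignments are left implicit.

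We say that a mesh *encodes $k$ constraints* if there is an integer $A$, independent of $\Delta$ and $n$, with the following property. For all such sets and all $n\ge A2^{24\Delta}$, there are points $U^\xi\in\mathcal U$ and weights $\lambda_i(\xi)\in[0,1]$ such that every choice of tables has a ridge margin $G$ satisfying:

- **(E1)** $G(U^\xi)=\sum_i\lambda_i(\xi)\varphi_i(\xi)$ for every $\xi$.
- **(E2)** If the tables are unsatisfiable, then $G\ge1/4$ on $\mathcal U$.
- **(E3)** $G$ has mass at most $A2^{10L\Delta}$. Its coefficients have $O_q(\log N)$ bits and are computable in time $O_q(N^{C})$, with $C$ absolute.

The points $U^\xi$ do not depend on the tables. The exponent in (E3) involves the length $L$ and not the area $q$, which will produce the term $\varepsilon^{-w}$ in (1).

*Blocks.* Classify each variable by the collection of sets $X_i$ that contain it. Split each of the at most $2^k$ classes as evenly as possible among $k$ parts $Y_1,\dots,Y_k$. For $e=(i,j)$, the *block* $X_e=X_i\cap Y_j$ then has at most $\Delta/k+2^k$ variables. Since the $Y_j$ partition $X$, we have the following gluing rule.

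> If assignments $\sigma_i$ to $X_i$ and $\tau_j$ to $Y_j$ agree on $X_{(i,j)}$ for all $i,j$, then the $\tau_j$ form one assignment that extends every $\sigma_i$.

*Prime codes.* Fix $0<\delta\le1$ and put $P=A_04^{\lceil\Delta/k\rceil}$, where the integer $A_0=A_0(k,\delta)\ge8k^2$ is sufficiently large. There are at most $k^22^{2^k+\Delta/k}\le\sqrt P$ pairs consisting of an index $e$ and an assignment to $X_e$. An empty block counts as having one assignment. By the prime number theorem, $[P,(1+\delta)P]$ contains at least $\sqrt P$ primes. Give these pairs distinct primes $p_e(\sigma)$ from that interval. Note that $P^k=O_{k,\delta}(4^\Delta)$.

### 4.1 A single row

**Proposition 5 (Multiplicative encoding).** *A mesh with $L\ge4$ encodes $k=\lfloor L/2\rfloor-1$ constraints using only its first row. For any fixed $0<\eta\le1/3$, with constants depending also on $\eta$, the function $G-G(0)$ can be given the form (3) on a single chain. One slope lies in $(1,1+\eta]$ and all others lie in $[0,1)$.*

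*Proof.* Let $U_0,\dots,U_{2k+1}$ be consecutive controls in the first row. Each consecutive pair lies in a triangle whose third vertex is outside $Q$. Choose a rational $0<\theta<1$ with $\theta^{-2k}\le1+\eta$, and then $\delta$ with $\theta(1+\delta)^k<1$. For assignments $\sigma$ to $X_i$ and $\tau$ to $Y_j$, set
$$z_i(\sigma)=\theta\prod_{j=1}^k\frac{p_{(i,j)}(\sigma)}{P},\qquad z_{k+j}(\tau)=\theta\prod_{i=1}^k\frac{P}{p_{(i,j)}(\tau)}.$$
These $2k$ maps are injective by unique factorization. Their values lie in $(0,1)$ and have denominators at most some $H=O_q(4^\Delta)$.

Let $\Lambda=(k+1)(2P)^{k^2}$. For $1\le i\le2k$, apply Lemma 4 to the pair $(U_{i-1},U_i)$ and the range of $z_i$. Use the table $\varphi_i\circ z_i^{-1}$ if $i\le k$ and the zero table otherwise. Call the result $W_i$, and define
$$G=\Lambda(1-|U_0|)+\Lambda(1-|U_{2k+1}|)+\sum_{i=1}^{2k}W_i+\Lambda\,|\theta^{-2k}U_{2k}+U_{2k+1}|.\tag{8}$$
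The last ridge is realized through (5), as in Lemma 4. It is the only one with slope above one. The mass is $O_q(2^{(2k+8)\Delta})$, and each table has at most $H^2\le N$ entries. This gives (E3).

For (E1), set $U_0=1$, $U_i=-z_i(\xi)U_{i-1}$ for $i\le2k$, and $U_{2k+1}=-1$. Set all other controls to zero. Every prime cancels, so $U_{2k}=\theta^{2k}$. By (7), (E1) holds with $\lambda_i(\xi)=|U_{i-1}|$.

For (E2), suppose $G(U)<1/4$ and put $\mu=1/(4\Lambda)$. Every summand of (8) is nonnegative, so each is below $1/4$. By (6), there are assignments $\sigma_i,\tau_j$, with codes $z_1,\dots,z_{2k}$, such that
$$|z_iU_{i-1}+U_i|<\mu\quad(i\le2k),\qquad\varphi_i(\sigma_i)|U_{i-1}|<\tfrac14\quad(i\le k).$$
Both $|U_0|$ and $|U_{2k+1}|$ are within $\mu$ of $1$. Induction gives $\big||U_i|-z_1\cdots z_i\big|<(i+1)\mu$. The last summand of (8) then yields
$$\left|\prod_{i,j}\frac{p_{(i,j)}(\sigma_i)}{p_{(i,j)}(\tau_j)}-1\right|=|\theta^{-2k}z_1\cdots z_{2k}-1|<(4k+4)\mu=(2P)^{-k^2}.$$
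The product has denominator at most $(2P)^{k^2}$, so it equals $1$. By unique factorization, $\sigma_i$ and $\tau_j$ agree on every block.

For $i\le k$ we also have $|U_{i-1}|\ge\theta^k-k\mu\ge1/2$, which forces $\varphi_i(\sigma_i)=0$. The gluing rule gives a satisfying assignment. ∎

The middle control thus carries an entire assignment, although each triangle reads only a small part of it. On a wide mesh, one long product would need precision exponential in $q\Delta$. The next construction replaces it by a short identity in each row and column.

### 4.2 Simultaneous rows and columns

**Proposition 6 (Additive encoding).** *A mesh with $w\ge9$ encodes $k=k_1k_2$ constraints, where $k_1=\lfloor(L-1)/4\rfloor$ and $k_2=\lfloor(w-1)/4\rfloor$.*

*Proof.* Place a $k_1\times k_2$ array of adjacent square tiles of side $4$ in $Q$, and number the tiles $1,\dots,k$. Take $\delta=1$.

*Codes with zero line sums.* For each $e=(i,j)$, take the columns containing tiles $i$ and $j$. If they coincide, take that column and the cyclically next one. Choose two rows in the same way. The four tiles at the intersections form a set $\Gamma_e$ containing $i$ and $j$. Give them signs $\chi_{e,\cdot}=\pm1$ in a checkerboard pattern.

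A given column is chosen for $2k_1$ ordered pairs of columns, and a given row for $2k_2$ ordered pairs of rows. Hence each tile belongs to $\Gamma_e$ for exactly $4k$ indices $e$.

Let $Z_i$ be the union of the blocks $X_e$ with $i\in\Gamma_e$. It contains $X_i\cup Y_i$. For an assignment $\sigma$ to $Z_i$, put
$$y_i(\sigma)=\sum_{e:\,i\in\Gamma_e}\frac{\chi_{e,i}}{p_e(\sigma)}.$$
The reduced denominator of this number is the product of the $4k$ distinct primes involved. It determines $\sigma$ and is at most $H=(2P)^{4k}=O_q(2^{8\Delta})$. Thus $\sigma\mapsto|y_i(\sigma)|$ is injective, with values in $(0,1/(2k)]$. For a global assignment $\xi$, the numbers $y_i(\xi)$ sum to zero along every row and column of tiles.

*One tile.* Write $ab$ for the node at offset $(a,b)$ from the lower left corner of a tile. Its four-corner difference is
$$\square=U_{00}-U_{40}-U_{04}+U_{44}.$$
Each of the following eleven node sets is an edge or a triangle of the mesh. Requiring the values on each set to sum to zero determines its last node.

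| Nodes | Value at the last node |
|---|---|
| 00, 10 | $-U_{00}$ |
| 40, 30 | $-U_{40}$ |
| 30, 20 | $U_{40}$ |
| 10, 20, 21 | $U_{00}-U_{40}$ |
| 04, 03 | $-U_{04}$ |
| 03, 02 | $U_{04}$ |
| 02, 13 | $-U_{04}$ |
| 13, 23 | $U_{04}$ |
| 44, 33 | $-U_{44}$ |
| 23, 33, 22 | $U_{44}-U_{04}$ |
| 21, 22, 11 | $-\square$ |

Let $S_1,\dots,S_{11}$ be the corresponding sums. Substitution shows that, for arbitrary $U$,
$$U_{11}+\square=S_1-S_2+S_3-S_4-S_5+S_6-S_7+S_8+S_9-S_{10}+S_{11}.\tag{9}$$

Put $\Lambda=5LH^L$. In tile $i$, apply Lemma 4 to the triangle $(a,b,o)=(01,11,12)$ and the table $|y_i(\sigma)|\mapsto\varphi_i(\sigma)$, obtaining $W_i$. Apart from the corners, all nodes used have offsets in $\{0,1,2,3\}^2$, so different tiles share only corners.

Let $\partial$ be the set of tile corners on the boundary of the array. With node labels read inside tile $i$, define
$$G=\Lambda\sum_{v\in\partial}|U_v|+\sum_{i=1}^k\Big[\Lambda\sum_{l=1}^{11}|S_l|+\Lambda(1-|U_{01}|)+W_i\Big].\tag{10}$$
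Lemma 4 requires $n\ge4H^3$, and $4H^3=O_q(2^{24\Delta})$. The mass is $O_q(H^{L+2})=O_q(2^{10L\Delta})$, since $L\ge9$. Each table again has at most $H^2\le N$ entries. This gives (E3).

*Values at assignments.* Given $\xi$, assign to each corner the sum of $y_i(\xi)$ over the tiles to its lower left. These values have modulus at most $1/2$. They vanish on $\partial$ because the line sums vanish, and they give $\square=y_i(\xi)$ in tile $i$.

Fill in the eleven nodes according to the table, set $U_{01}=\operatorname{sign}y_i(\xi)$, and set the remaining controls to zero. The resulting point lies in $\mathcal U$. By (7), (E1) holds with $\lambda_i=1$.

*Recovering an assignment.* Suppose $G(U)<1/4$ and put $\mu=1/(4\Lambda)$. All summands of (10) are nonnegative. In tile $i$ we therefore have $|U_{01}|>1-\mu$, and (6) gives an assignment $\sigma_i$ to $Z_i$ with
$$\varphi_i(\sigma_i)=0,\qquad\big|\,|y_i(\sigma_i)|\,U_{01}+U_{11}\big|<\mu.$$
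Together with (9), this gives $|\square-\zeta_iy_i(\sigma_i)|<13\mu$ for some sign $\zeta_i$.

Along a row or column of tiles, the sum of the differences $\square$ telescopes to four values on $\partial$. Hence
$$\Big|\sum_{i\text{ in the line}}\zeta_iy_i(\sigma_i)\Big|<(13L+4)\mu<H^{-L}.$$
This sum has denominator at most $H^L$, so it is zero.

Suppose the line meets $\Gamma_e$, necessarily in two tiles $i,i'$. If $p_e(\sigma_i)\ne p_e(\sigma_{i'})$, the prime $p_e(\sigma_i)$ occurs exactly once in a vanishing signed sum of reciprocals of primes. That is impossible. Applying this to rows and columns shows that the four assignments in $\Gamma_e$ agree on $X_e$. The gluing rule, with $\tau_j=\sigma_j|_{Y_j}$, gives a satisfying assignment. This proves (E2). ∎

Use Proposition 5 when $w\le8$ and Proposition 6 otherwise. Every mesh with $q\ge36$ then encodes $k$ constraints for some $k$ with
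$$q/36\le k\le q.\tag{11}$$

## 5. Decision consequences of the encodings

*Size of convex relaxations.* The psd rank of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(A_iB_j)$ with $r\times r$ positive semidefinite factors. It is subadditive. For a nonnegative function $f$ on a Boolean cube, $\deg_{\rm sos}f$ is the least $d$ such that $f$ is a sum of squares of functions of degree at most $d/2$. We use two published results.

**(A)** (Grigoriev [13]; Schoenebeck [14].) There is $c_1>0$ such that, for all large $k$, some unsatisfiable 3-CNF with $k$ clauses has the following property. If $V$ counts its violated clauses, there is a linear functional $\tilde{\mathbb E}$ with $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}V=0$, and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le c_1k/2$. In particular, $\deg_{\rm sos}(V-\frac18)>c_1k$.

**(B)** (Lee, Raghavendra and Steurer [12, Theorem 1.8].) Let $f:\{0,1\}^\nu\to[0,\infty)$ have $\deg_{\rm sos}f=d+2$. For $B\ge2\nu$, form the matrix with entries $f(y_S)$, indexed by $\nu$-subsets $S\subset\{1,\dots,B\}$ and by $y\in\{0,1\}^B$. Its psd rank is at least $C_f(B/\log B)^{d/4}$, with $C_f>0$.

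**Theorem 7 (Unconditional size bound).** *There are absolute constants $c>0$ and $q_0$ with the following property. For every fixed mesh with $q\ge q_0$, every ridge-separating image and every $0\le\varepsilon\le1$, each $\varepsilon$-relaxation has semidefinite size $\Omega_q(M^c)$.*

*Proof.* Take $k$ from (11) and the formula from (A), and let $\nu$ be its number of variables. Let $B=2^b$ be the largest power of two with
$$AB^{72}\le n,\qquad2^{18}AB^{30L}\varepsilon\le\tfrac18.\tag{12}$$
Since $M^{1/q}=\min\{N,\varepsilon^{-1/L}\}$, we have $B=\Omega_q(M^{1/(144q)})$. If no such $B$ exists, or if $B$ is below a constant depending on $q$, then $M=O_q(1)$ and the claim is trivial.

Give each variable of the formula a pointer in $\{1,\dots,B\}$, written with $b$ Boolean variables. An assignment $\xi$ is thus a tuple of $\nu$ pointers. Let $X_i$ consist of the bits of the pointers that occur in clause $i$, and put $\Delta=3b$.

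For $y\in\{0,1\}^B$, let $\varphi_i^y(\xi)$ indicate that $y_\xi=(y_{\xi_1},\dots,y_{\xi_\nu})$ violates clause $i$. These tables are unsatisfiable for every $y$. By (12) the encoding applies, and it gives ridge margins $G_y\ge1/4$ on $\mathcal U$.

By (4), $G_y$ is an affine function of $D_x(U)$. By (E3) and (12), this affine function is at least $1/8$ on any $\varepsilon$-relaxation $\mathcal R$.

Let $\mathcal R$ have size $r$. We apply the standard factorization argument [15]. After passing to the smallest face of the cone that contains the affine section, we may assume that the section contains a positive definite matrix. Semidefinite duality then writes each affine function that is nonnegative on $\mathcal R$ as $Z\mapsto\operatorname{tr}(CZ)+\beta$ on the section, with $C\succeq0$ and $\beta\ge0$. Choose a preimage $Z_\xi$ of each point $D_x(U^\xi)$. It follows that the matrix $\big(G_y(U^\xi)-\frac18\big)_{\xi,y}$ has psd rank at most $r+1$.

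By (E1),
$$V(y_\xi)-\tfrac18=\Big(G_y(U^\xi)-\tfrac18\Big)+\sum_{i=1}^k\ \sum_{\sigma\in\{0,1\}^{X_i}}(1-\lambda_i(\xi))\,\mathbf 1\{\xi|_{X_i}=\sigma\}\,\varphi_i^y(\sigma).$$
The double sum consists of at most $kB^3$ nonnegative matrices of rank at most one. Restricting to increasing tuples $\xi$ and applying (B) gives
$$r+1+kB^3\ge C_k\,(B/\log B)^{(c_1k-2)/4}.$$
Choose $q_0\ge36$ so that (A) applies and $c_1k>32$. For large $B$ it follows that $r\ge B^{c_1k/8}$. Since $k\ge q/36$, this is $\Omega_q(M^c)$ with $c$ absolute. ∎

*Time for threat selection.* By sparsification [16], ETH implies that for some $\delta_0>0$, no algorithm decides 3-SAT with $J$ clauses in time $O(2^{\delta_0J})$. Algorithms are deterministic throughout.

**Theorem 8 (Selection time).** *Assume ETH. There is $c>0$ with the following property. Fix a mesh and a rational $0<t\le L$ with $wt\ge1/c$, and put $\varepsilon=N^{-t}$, so that $M=N^{wt}$. No algorithm computes an $\varepsilon$-selection in time $O(M^c)$, even on stripe images with weights of $O_q(\log N)$ bits. In particular, for $q\ge1/c$, exact minimization has no $O(N^{cq})$ algorithm.*

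*Proof.* Take $c\le1/36$, so that (11) applies. Divide the $J$ clauses of a formula into $k$ groups of at most $\lceil J/k\rceil$ clauses. Let $\varphi_i$ indicate a violation in group $i$, and put $\Delta=3\lceil J/k\rceil$. Choose
$$n=6\,(8A)^{\lceil1/t\rceil}\,2^{24\lceil L\Delta/t\rceil}.$$
The encoding applies because $t\le L$. On stripes, $\|g\|_1$ is the mass of $G$, so $\varepsilon\|g\|_1\le1/8$.

If the formula is satisfiable, (E1) shows that an $\varepsilon$-selection has $G(U)\le1/8$. Otherwise $G(U)\ge1/4$ by (E2). Evaluating $G(U)$ therefore decides the formula.

By (11), $q\Delta\le108J+3q$. With constants depending on $q$ and $t$,
$$M=N^{wt}=O(2^{48q\Delta})=O(2^{5184J}).$$
Since $N\le M^c$, the construction, the supposed algorithm and the evaluation together take time $O(M^{C'c})$ for an absolute $C'$. Choosing $c<\delta_0/(5184C')$ contradicts ETH. The last assertion is the case $t=L$. ∎

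This is also a statement about realized decisions. In (8) and (10) we have $G(0)\ge1$. For any fixed rational $0<s\le1$, the affine margin
$$m(z)=G(0)-\tfrac18+s^{-1}g^\top(z-x)$$
is positive at $x$. It is negative at some $T_{sU}(x)$ exactly when the formula is satisfiable. Under ETH, deciding whether a sub-pixel mesh warp can flip an affine classifier therefore takes time $N^{\Omega(q)}$.

*Paths and cycles.* The single-row encoding also applies to ridge sums given directly by their coefficients.

**Corollary 9 (Slope threshold and sparse zonotopes).** *Assume ETH. There is $c>0$ such that, for every fixed even $d\ge1/c$ and fixed $\eta>0$, neither of the following problems can be solved in time $O(I^{cd})$ on inputs of length $I$.*

1. *Minimize (3) over the cube on a chain of $d$ parameters, when one slope lies in $(1,1+\eta]$ and all others lie in $[0,1)$.*
2. *Decide whether $\sum_ic_i|v_i^\top U|$ is negative somewhere on $\mathbb R^d$, when the support of each $v_i$ is contained in an edge of a fixed $d$-cycle.*

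*Proof.* We may assume $\eta\le1/3$. Put $d=2k+2$ and group the clauses as in Theorem 8. The function (8) can be written down in time $2^{O(J/k)}$, up to a factor depending on $d$ and $\eta$. By (E1) and (E2), its minimum decides the formula. This proves the first claim.

For the second, replace the first two summands of (8) by
$$\Lambda|U_0+U_{2k+1}|-\tfrac18|U_0|.$$
The result is even and positively homogeneous, and it has the required supports. It equals $-1/8$ at $U^\xi$ for a satisfying $\xi$.

Conversely, a negative value requires $U_0\ne0$, so we may scale to $U_0=1$. Each nonnegative summand is then below $1/8$, and $|U_{2k+1}|$ is within $\mu$ of $1$. The proof of (E2) in Proposition 5 needs no further bound on $U$, so it gives a satisfying assignment. ∎

The positive and negative parts of the sum in the second problem are support functions of centred zonotopes. The containment lower bound of [5] therefore persists for generators supported on the edges of one cycle.

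## 6. Discussion

*What locality saves.* Up to the cost of handling the pixels, the upper and lower bounds give the following orders for large fixed meshes. They hold unconditionally for relaxation size, and under ETH for selection time in the range of Theorem 8.

| Mesh | Exact | Accuracy $\varepsilon$ |
|---|---|---|
| One row | $N^{\Theta(q)}$ | $\min\{N^q,1/\varepsilon\}^{\Theta(1)}$ |
| Square | $N^{\Theta(q)}$ | $\min\{N^q,\varepsilon^{-\sqrt q}\}^{\Theta(1)}$ |
| $w\times L$ | $N^{\Theta(q)}$ | $\min\{N^q,\varepsilon^{-w}\}^{\Theta(1)}$ |

A cut across the mesh meets $w$ controls, and at accuracy $\varepsilon$ each carries about $\log(1/\varepsilon)$ bits. The encodings use a constant fraction of this capacity until the total reaches order $q\log N$. A narrow mesh therefore stops helping at $\varepsilon=N^{-L}$.

*Consequences for selection regret.* For an affine margin with $\|g\|_1=1$, regret at most $s^2$ at scale $s$ is the same requirement as $s$-selection. The regret guarantee of [1] remains valid on meshes. Under ETH, attaining regret $s^2$ at the scales $s=N^{-t}$ of Theorem 8 costs $s^{-\Theta(w)}$.

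*Scope.* The exponents match only up to absolute constants, which we have not optimized. The constructions need very high resolution and specially chosen weights, so they do not predict the behaviour of trained networks. Theorem 7 concerns one relaxation serving all affine classifiers. It does not cover branching or relaxations tailored to a classifier, although Theorem 8 applies to any deterministic selection method. The displacement field is interpolated on triangles. Tensor-product splines and the sharp exponent for global affine or projective transformations are not treated.

## References

1. K. Bounja, A. Sakat, Tangent incompleteness under coupled image transformations: margin reconstruction and decision consequences, arXiv:2611.28110, 2026.
2. M. Balunović, M. Baader, G. Singh, T. Gehr, M. Vechev, Certifying geometric robustness of neural networks, NeurIPS, 2019.
3. B. Batten, Y. Zheng, A. De Palma, P. Kouvaros, A. Lomuscio, Verification of geometric robustness of neural networks via piecewise linear approximation and Lipschitz optimisation, ECAI, 2024.
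4. A. Ruoss, M. Baader, M. Balunović, M. Vechev, Efficient certification of spatial robustness, AAAI, 2021; arXiv:2009.09318.
5. V. Froese, M. Grillo, C. Hertrich, M. Stargalla, Parameterized hardness of zonotope containment and neural network verification, ICLR, 2026; arXiv:2509.22849.
6. D. Bienstock, G. Muñoz, LP formulations for polynomial optimization problems, SIAM J. Optim. 28 (2018).
7. Y. Faenza, G. Muñoz, S. Pokutta, New limits of treewidth-based tractability in optimization, arXiv:1807.02551.
8. A. Del Pia, A. Khajavirad, Treewidth and the complexity of box-constrained quadratic programs, arXiv:2609.35595, 2026.
9. E. Kipouridis, K. Tsichlas, Longest common subsequence on weighted sequences, arXiv:1901.04068.
10. L.G. Valiant, G.J. Brebner, Universal schemes for parallel communication, STOC, 1981.
11. F.C. Crow, Summed-area tables for texture mapping, SIGGRAPH, 1984.
12. J.R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, STOC, 2015; arXiv:1411.6317.
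13. D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001).
14. G. Schoenebeck, Linear level Lasserre lower bounds for certain k-CSPs, FOCS, 2008.
15. J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013).
16. R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. 63 (2001).
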